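# The Cryptographic Price of Fault Tolerance in Private Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untrusted aggregator wants the sum of $n$ users' private bits, and up to $\kappa$ users may fail. It can accept error about $\sqrt\kappa$, tell the users who has failed, or use additively homomorphic encryption. We ask whether a trusted setup offers any other way out. We allow arbitrary setup and any number of rounds. We require differential privacy, with constant $\epsilon$ and negligible $\delta$, even if the messages of failed users later reach the aggregator.

Let $b$ be the number of bits the aggregator sends, and let $\alpha$ be its error. We show that an efficient, computationally private protocol with $(b+1)(\alpha+1)^2\le\kappa\, n^{-\Omega(1)}$ exists *if and only if* there is a laconic inner product protocol without setup. This interactive form of additively homomorphic encryption implies private information retrieval with sublinear download. We also prove that a sufficiently small constant times $\sqrt\kappa$ error implies key agreement whenever $b$ is a constant fraction below the length of the list of failures. For statistical privacy, we determine the optimal error for all $n,\kappa,b$, up to a factor depending on $\epsilon$.

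## 1 Introduction

Suppose a utility company wants to know how many households are running an air conditioner, without learning much about any one household. On a given afternoon, some meters will be unreachable. The company still wants an accurate count over the others.

When nobody fails, the schemes of Rastogi and Nath [19] and Shi *et al.* [21] achieve constant error with masks that cancel in the sum. Chan, Shi and Song [3] made this approach fault tolerant. Their aggregator sends nothing to the users, but its error under $\kappa$ failures is $\sqrt{\kappa+1}$ times a polylogarithmic factor. When a constant fraction of users fail, this is no better than having every user perturb her own bit.

Later protocols recover the lost accuracy by letting the aggregator talk back. Either it reports which users are present, as in Bonawitz *et al.* [2], or it combines their messages under homomorphic encryption, as in Willow [1]. It is not evident that either is necessary. The model of [3] includes a trusted dealer, and correlated randomness from a dealer usually replaces public-key cryptography. Moreover, differential privacy is a weak secrecy requirement, and the answer need only be approximate. What, then, does it take to have both fault tolerance and small error?

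**Summary of contributions.** We call the total number $b$ of bits sent by the aggregator the *feedback*, and write $\alpha$ for the root-mean-square error. Describing the failed users takes
$$H_\kappa:=\log_2\sum_{j\le\kappa}\binom nj$$
bits. Throughout, $\epsilon$ is constant, and privacy must cover the late messages of users who were treated as failed. Computational privacy has negligible $\delta$ and is against polynomial-size circuits.

1. *An equivalence (Theorem 1).* Some efficient, computationally private protocol satisfies $(b+1)(\alpha+1)^2\le\kappa\, n^{-\Omega(1)}$ if and only if *laconic inner product* exists. In this primitive, Alice learns the exact inner product of her vector with Bob's. Bob learns nothing and sends polynomially fewer bits than his input has, and there is no setup.

2. *The statistical tradeoff (Theorem 2).* For statistical privacy with $\delta\le1/n$, the optimal error is $\Theta_\epsilon(\sqrt{1+D})$, where $D$ is the least nonnegative integer with $H_D\ge H_\kappa-b$. So for any constant $\eta>0$, feedback $(1-\eta)H_\kappa$ improves on silence by only a constant factor, while feedback $\lceil H_\kappa\rceil$ gives constant error.

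3. *The computational threshold (Theorem 3).* An efficient, computationally private protocol with $b\le(1-\eta)H_\kappa$ and $\alpha\le c_{\epsilon,\eta}\sqrt\kappa$ implies key agreement.

For example, suppose that a protocol tolerates $n/10$ failures with feedback $n^{0.1}$, error $n^{0.4}$ and $\epsilon=100$. Whatever its setup, it yields private information retrieval with sublinear download, and hence oblivious transfer [5]. It also yields an aggregation protocol with sublinear feedback and constant error that tolerates any number of failures and reveals only the noisy sum.

| | Feedback $b$ | Error $\alpha$ | Privacy | Status |
|---|---|---|---|---|
| Binary Protocol [3] | $0$ | $\tilde O(\sqrt{\kappa+1})$ | CDP | achievable |
| Announce the failures | $\lceil H_\kappa\rceil$ | $O(1)$ | DP | achievable |
| Homomorphic encryption | $n^{\theta}$, any $\theta>0$ | $O(1)$ | CDP | achievable |
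| **Theorem 1** | $b+1\le\kappa n^{-\Omega(1)}/(\alpha+1)^2$ | $\alpha$ | CDP | implies laconic inner product |
| **Theorem 2** | any | $\Theta(\sqrt{1+D})$ | DP | optimal |
| **Theorem 3** | $\le(1-\eta)H_\kappa$ | $\le c\sqrt\kappa$ | CDP | implies key agreement |

**Table 1.** Known options and our results, for constant $\epsilon$. DP and CDP denote statistical and computational differential privacy.

**Techniques.** The dealer does not know who will fail. One party can therefore simulate the dealer and all users, while a second party holds the failure pattern. This removes the setup.

The main difficulty is then to obtain full secrecy and exact answers from weak privacy and noisy answers. We show that random subset sums of a computationally private vector, modulo a small integer, are pseudorandom with *negligible* advantage. We then encode Bob's input in the failure pattern so that these sums act as one-time pads that can be added homomorphically.

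**More applications.** Our necessity results also cover designs with a committee or a second server, in the style of [1, 14]. Everything these helpers receive after setup then counts as feedback.

### 1.1 Related Work

Vithana *et al.* [22] optimize one-round aggregation under dropouts among correlated Gaussian mechanisms with linear decoders. Pathegama *et al.* [18] obtain central accuracy from correlated noise under pure privacy. Our statistical upper bound combines the same idea of anticorrelated noise with a standard covering code. The lower bound is a reconstruction argument in the tradition of Dinur and Nissim [6], and it applies to arbitrary interactive protocols.

The closest technical work concerns two-party inner product with *both* inputs differentially private. McGregor *et al.* [15] proved that statistical privacy forces error $\tilde\Omega(\sqrt n)$, using inner products modulo a small integer as an extractor. Haitner, Mazor, Silbak and Tsfadia [9] showed that error below a small constant times $\sqrt n$ implies key agreement. With Yan [10], they obtained oblivious transfer from error below a small constant times $n^{1/6}$.

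In our setting one input, the failure pattern, has no privacy guarantee. Theorem 3 adapts the key agreement protocol of [9] to this case. Theorem 1 uses a different reduction and produces a primitive with sublinear communication in one direction. For computational sources, [9] proves that a random inner product is a condenser. Our Lemma 2 gives pseudorandomness, for a polynomially smaller modulus, in the spirit of Goldreich and Levin [8].

Single-server private information retrieval is due to Kushilevitz and Ostrovsky [13]. We use the word *laconic* as in Cho *et al.* [4].

## 2 Problem Definition and Assumptions

User $i\in[n]$ holds a bit $x_i$. We study one aggregation period, so our necessity results apply to streams as well. Logarithms are binary, and $h$ is the binary entropy function.

**Failure tolerance.** A *failure pattern* is a vector $y\in\{0,1\}^n$, where $y_i=1$ means that user $i$ functions. It is fixed for the period, independently of the protocol's randomness. It is *admissible* if it has at most $\kappa$ zeros, where $1\le\kappa\le n$.

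The aggregator knows $y$ and outputs an integer $f$. The protocol has *error* $\alpha$ if
$$\mathbb E\,(f-\langle x,y\rangle)^2\le\alpha^2$$
for all $x$ and all admissible $y$. Rounding a real estimate at most doubles its error.

**Communication model.** In each round, the users send messages to the aggregator, which may then broadcast. A user's messages depend on her key, her bit, her coins and the earlier broadcasts. The aggregator's algorithm reads only the messages of functioning users.

Broadcast lengths follow a fixed schedule, and their total is the *feedback* $b$. A message for one user can be broadcast together with her address. There is no user-to-user communication.

### 2.1 Assumptions and Privacy Definitions

**Key distribution.** Before $x$ and $y$ are known, a dealer gives arbitrarily correlated keys to the users and the aggregator.

**Trust model.** The aggregator is semi-honest. We do not require security against compromised users, which only strengthens the necessity results.

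**Late messages.** A user who appears to have failed may just have a slow uplink, or the aggregator may be ignoring her. This is the concern behind double masking in [2]. We therefore let all users keep following the protocol. The view $\mathsf{View}(x,y)$ consists of $y$, the aggregator's key and coins, and the messages of *all* users.

**Definition 1 (Privacy).** *A protocol is $(\epsilon,\delta)$-DP if, for every admissible $y$, all $x,x'$ differing in one position, and every test $\mathcal D$,*
$$\Pr[\mathcal D(\mathsf{View}(x,y))=1]\le e^\epsilon\Pr[\mathcal D(\mathsf{View}(x',y))=1]+\delta .$$
*Following [16], it is $\epsilon$-CDP if for every polynomial $p$ there is a negligible $\delta(n)$ for which this holds for all circuits $\mathcal D$ of size $p(n)$.*

In computational statements, $n$ is also the security parameter, and conditions are required for all large $n$. *Efficient* means that all parties, including the dealer, run in time $\mathrm{poly}(n)$, and that $\kappa,b,\lceil\alpha\rceil$ are computable in that time. We ignore exponentially small errors in sampling standard distributions.

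**Definition 2 (Laconic Inner Product).** *This is a polynomial-time two-party protocol without setup, with inputs $w\in\{0,1\}^n$ for Alice and $\beta\in\{0,1\}^n$ for Bob, such that:*

- *Alice outputs the integer $\langle w,\beta\rangle$, except with negligible probability.*
- *For all $w,w',\beta$, the views of a semi-honest Bob on $(w,\beta)$ and $(w',\beta)$ are computationally indistinguishable.*
- *Bob sends $O(n^{1-\theta})$ bits on a fixed schedule, for a constant $\theta>0$.*

Paillier encryption [17] gives an example: Alice encrypts her bits, and Bob returns one ciphertext. When $w$ is a unit vector, the primitive is private information retrieval with sublinear download.

## 3 Preliminaries

We have $H_\kappa\ge\kappa$, $H_\kappa\ge\kappa\log(n/\kappa)$ and $h(p)\le p\log(e/p)$. Together these give
$$n\,h(t\kappa/n)\le t\log(2e/t)\,H_\kappa\qquad(0<t\le1).\tag{1}$$

We write $\mathsf{Geom}(e^\epsilon)$ for the distribution on integers $k$ with mass proportional to $e^{-\epsilon|k|}$. Its variance is at most $2/\epsilon^2$, and adding it to a count is $(\epsilon,0)$-DP [7].

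### 3.1 Tool: Two-Party Simulation

Alice, holding $x$, plays the dealer, all users and any helpers. She sends Bob the aggregator's key and every message addressed to the aggregator. Bob, holding $y$, plays the aggregator and obtains $f$.

This protocol has no setup. Bob sends $b$ bits, and his view is $\mathsf{View}(x,y)$. The transcript $T$ is efficiently computable from that view when the protocol is efficient.

**Fact 1.** *Let $x$ be uniform, and let $y$ be an independent uniform admissible pattern. Given $T$, the pair consisting of $y$ and Bob's coins is independent of $x$. Moreover,*
$$H(y\mid T)=H(y\mid T,x)\ge H_\kappa-b.$$

*Proof.* The independence is the rectangle property of two-party protocols. For the inequality, Alice's input and coins are independent of $y$, and together with Bob's $b$ bits they determine $T$. ∎

### 3.2 Tool: Changing a Few Inputs

**Fact 2.** *Fix an $\epsilon$-CDP protocol, a constant $k$ and a polynomial $p$. There is a negligible $\nu$ with the following property. Let $\phi(V)=\mathbb E_r\,\psi(V,r)$, where $r$ is a uniform string, $\psi$ is complex-valued, $|\psi|\le4$, and a circuit of size $p(n)$ computes $\psi$ to within $2^{-n}$. If $y$ is admissible and $x,z$ differ in at most $k$ positions, then*
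$$\mathbb E|\phi(\mathsf{View}(x,y))|^2\le e^{k\epsilon}\,\mathbb E|\phi(\mathsf{View}(z,y))|^2+\nu(n).$$

*Proof.* Fix a constant $d$. By sampling $r$ polynomially many times, a randomized polynomial-size circuit can accept each $V$ with probability $|\phi(V)|^2/16\pm n^{-d}$. Definition 1 extends to randomized circuits by averaging. Applying it $k$ times gives the inequality with additive term $O(n^{-d})$, uniformly in $\psi,x,z,y$. Since $d$ is arbitrary, the worst-case additive term is negligible. ∎

### 3.3 Covering Scheme

As a baseline, the aggregator can announce an approximation of the failure pattern. Define
$$D:=\min\{d\in\mathbb Z_{\ge0}:H_d\ge H_\kappa-b\},$$
and note that $D\le\kappa$.

**Lemma 1.** *There is an $(\epsilon,0)$-DP protocol, not necessarily efficient, with feedback $b$ and error $O(\sqrt{1+D}/\epsilon)$.*

*Proof.* Every admissible pattern has at least $2^{H_D}$ admissible patterns within distance $2D$. To see this, turn $D$ of its zeros into ones (all of them if there are fewer), and then flip any set of at most $D$ positions.

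Take a maximal family of admissible *centers* at pairwise distance more than $4D$. Their balls of radius $2D$ are disjoint, so there are at most $2^{H_\kappa-H_D}\le2^b$ centers. By maximality, every admissible pattern is within $4D$ of a center.

For each center, with functioning set $B$, the dealer draws independent $g_0,\dots,g_n\sim\mathsf{Geom}(e^{\epsilon/2})$. User $i$ receives
$$z_i=\begin{cases}g_i+\dfrac{g_0-\sum_{j\in B}g_j}{|B|},&i\in B,\\ g_i,&i\notin B.\end{cases}$$
The aggregator broadcasts the index of a center nearest to $y$. Each user sends $x_i+z_i$, and the aggregator rounds the sum over the functioning set $S$.

The $n$ messages are determined by $(x_j+g_j)_{j\in[n]}$ and $g_0+\sum_{j\in B}x_j$. Each of these is $(\epsilon/2,0)$-DP, which proves privacy.

If $B$ is nonempty, put $q=|B\setminus S|/|B|$. The error before rounding is
$$(1-q)g_0-\Big(\sum_{i\in B\setminus S}g_i-q\sum_{i\in B}g_i\Big)+\sum_{i\in S\setminus B}g_i .$$
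If $B$ is empty, only the last sum appears. The error has mean zero and variance at most $(1+|B\triangle S|)\cdot8/\epsilon^2$, and $|B\triangle S|\le4D$. ∎

## 4 Laconic Inner Product from Failure Tolerance

### 4.1 Intuition

In the two-party simulation, Bob sends few bits and learns approximately $\langle x,y\rangle$.

**The challenge.** Alice cannot use her secret as $x$, since Bob may be able to guess almost all of $x$. The answer is also noisy.

**Encoding in the failure pattern.** Alice instead chooses $x$ at random and sends Bob a random pattern $s$. Each of Bob's bits $\beta_j$ tells him whether to flip a public random set of positions of $s$. For the resulting pattern $y$,
$$\langle x,y\rangle=\langle x,s\rangle+\sum_j\beta_jK_j,$$
where $K_j$ is a signed subset sum of $x$ that Alice knows.

Because $s$ is random, $y$ is independent of the flip sets, and so is the execution of the aggregation protocol. We show that this makes the $K_j$ pseudorandom modulo an integer $Q$ somewhat larger than $\alpha$. Alice uses them to pad her real input, which she scales above the noise as in Regev's encryption [20].

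**Parameters.** Each pad needs slightly more than $\alpha^2$ users. Bob can thus encode nearly $\kappa/\alpha^2$ bits while sending about $b$.

### 4.2 Building Block: Pseudorandom Subset Sums

**Lemma 2.** *Fix an $\epsilon$-CDP protocol and a constant $\theta>0$. Let $y$ be admissible, let $Q\ge2$, let $G\subseteq[n]$ have size $g\ge Q^2n^\theta$, and let $\sigma\in\{\pm1\}^G$. Draw $x\in\{0,1\}^n$ uniformly, let $V=\mathsf{View}(x,y)$, and independently draw a uniform $r\in\{0,1\}^G$. Put*
$$K=\sum_{i\in G}r_i\sigma_ix_i\bmod Q .$$
*Then $(V,x_{[n]\setminus G},r,K)$ is computationally indistinguishable from $(V,x_{[n]\setminus G},r,U)$, where $U$ is independent and uniform in $\mathbb Z_Q$. The negligible bound is uniform in $y,Q,G,\sigma$.*

*Proof.* Fix $x_{[n]\setminus G}$ and a polynomial-size test $\mathcal D(V,r,u)\in\{0,1\}$. Let $\omega=\exp(2\pi\sqrt{-1}/Q)$, and expand
$$\mathcal D(V,r,u)=\sum_{t\in\mathbb Z_Q}\mathcal D_t(V,r)\,\omega^{tu}.$$
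Each $\mathcal D_t$ has modulus at most 1 and is efficiently computable, as $Q\le\sqrt n$. The advantage of $\mathcal D$ is $\big|\sum_{t\ne0}\mathbb E[\mathcal D_t(V,r)\omega^{tK}]\big|$, so it suffices to show that each term is negligible.

Fix $t\ne0$ and put $\zeta_i=\omega^{t\sigma_i}$. Then $|1-\zeta_i|\ge2\sin(\pi/Q)\ge4/Q$. For $z\in\{0,1\}^n$ and $I\subseteq G$, define
$$F_{V,z}(I)=\mathbb E_r\Big[\mathcal D_t(V,r)\prod_{i\in G}\zeta_i^{r_iz_i}\prod_{i\in I}(-1)^{r_i}\Big].$$
The term we must bound is $\mathbb E\,F_{V,x}(\emptyset)$. For fixed $V$ and $z$, Parseval's identity gives
$$\sum_{I\subseteq G}|F_{V,z}(I)|^2\le1.\tag{2}$$

The key step expresses the coefficient at $\emptyset$ through coefficients at any other set $I$, taken at altered inputs. Checking $r_i=0$ and $r_i=1$ shows that
$$\zeta_i^{r_ix_i}=(-1)^{r_i}\big(\lambda_{i,0}+\lambda_{i,1}\zeta_i^{r_i}\big),\qquad
\lambda_{i,0}=-\frac{\zeta_i+\zeta_i^{x_i}}{1-\zeta_i},\quad\lambda_{i,1}=\frac{1+\zeta_i^{x_i}}{1-\zeta_i}.$$
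Both coefficients have modulus at most $Q/2$. Fix a constant $k$ and a set $I$ of size $k$. Substituting this identity for every $i\in I$ gives
$$F_{V,x}(\emptyset)=\sum_{z:\ z=x\text{ outside }I}\Big(\prod_{i\in I}\lambda_{i,z_i}\Big)F_{V,z}(I).$$
Let $z$ be obtained from $x$ by resampling the positions in $I$ uniformly. By the triangle and Cauchy–Schwarz inequalities,
$$|F_{V,x}(\emptyset)|^2\le Q^{2k}\,\mathbb E_z|F_{V,z}(I)|^2.\tag{3}$$

For fixed $x,z,I$, Fact 2 gives
$$\mathbb E_{V\sim\mathsf{View}(x,y)}|F_{V,z}(I)|^2\le e^{k\epsilon}\,\mathbb E_{V\sim\mathsf{View}(z,y)}|F_{V,z}(I)|^2+\nu_k(n).$$
Average this over $x$, $z$ and a uniform $k$-subset $I$. On the right side, $z_G$ is uniform and the pair $(z,V)$ is independent of $I$. By (2), the expectation on the right is therefore at most $1/\binom gk\le(k/g)^k$. With (3), this yields
$$\mathbb E|F_{V,x}(\emptyset)|^2\le\Big(\frac{ke^\epsilon Q^2}{g}\Big)^k+n^k\nu_k(n)=O_k(n^{-\theta k}).$$
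The left side does not depend on $k$, and $k$ is an arbitrary constant. Hence the left side is negligible, and so is $\mathbb E\,F_{V,x}(\emptyset)$. ∎

### 4.3 Construction

Suppose an efficient $\epsilon$-CDP protocol satisfies
$$(b+1)(\alpha+1)^2\le\kappa\,n^{-c}\tag{4}$$
for a constant $c>0$.

**Parameter choices.** Let $\mathcal P$ consist of the first $\lceil\log(n+1)\rceil$ primes. Their product exceeds $n$, and the largest is $P_*=O(\log^2n)$. Set
$$L=4\lceil\alpha\rceil+1,\qquad g=\lceil(P_*L)^2n^{c/3}\rceil,\qquad M=\lceil(b+1)n^{c/2}\rceil .$$
By (4), $Mg=O(\kappa n^{-c/6}\log^4n)$, which is at most $\kappa$ for large $n$. Fix disjoint groups $G_1,\dots,G_M\subseteq[n]$ of size $g$.

**Basic protocol.** The inputs are $w,\beta\in\{0,1\}^M$ and a public prime $P\in\mathcal P$. Let $Q=PL$.

1. Alice sends independent uniform bits $s_i,r_i$ for every $i$ in a group. Outside the groups, set $s_i=1$.
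2. Bob sets $y_i=s_i\oplus r_i\beta_j$ for $i\in G_j$, and $y_i=1$ outside the groups. Alice draws a uniform $x\in\{0,1\}^n$. They run the two-party simulation on $(x,y)$, and Bob obtains $f$.
3. For each $j$, Alice computes $K_j=\sum_{i\in G_j}r_i(-1)^{s_i}x_i$ and sends $C_j=K_j-Lw_j\bmod Q$.
4. Bob sends $Z=f-\sum_j\beta_jC_j\bmod Q$.
5. Alice outputs the $a\in\mathbb Z_P$ for which $La$ is cyclically nearest to $Z-\langle x,s\rangle$ in $\mathbb Z_Q$.

### 4.4 Theoretic Guarantees

**Lemma 3.** *In the basic protocol, Alice outputs $\langle w,\beta\rangle\bmod P$ with probability at least $3/4$. Bob sends $b+O(\log n)$ bits, and his view is computationally indistinguishable from a distribution that does not depend on $w$.*

*Proof.* The pattern $y$ has at most $Mg\le\kappa$ zeros, so it is admissible. For $i\in G_j$ we have $y_i=s_i+\beta_jr_i(-1)^{s_i}$. Hence $\langle x,y\rangle=\langle x,s\rangle+\sum_j\beta_jK_j$, and
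$$Z-\langle x,s\rangle\equiv L\langle w,\beta\rangle+\big(f-\langle x,y\rangle\big)\pmod Q .$$
By Chebyshev's inequality, $|f-\langle x,y\rangle|<L/2$ with probability at least $3/4$. In that case Alice is correct. Bob sends only the feedback and $Z$.

For privacy, fix $w$ and $\beta$. On the grouped positions, $y$ and $r$ are independent and uniform, and together they determine $s$. Condition on $y$. Then $r$ is independent of $(x,\mathsf{View}(x,y))$.

If $i\in G_j$ and $r_i=1$, then $s_i=y_i\oplus\beta_j$. Therefore $K_j=\sum_{i\in G_j}r_i\sigma_ix_i$, where the signs $\sigma_i=(-1)^{y_i\oplus\beta_j}$ are now fixed.

Replace $K_1,\dots,K_M$ by independent uniform residues, one at a time. Lemma 2, with $G=G_j$ and $\theta=c/3$, shows that the $j$th replacement is undetectable. Indeed, its distinguisher receives $x$ outside $G_j$, so it can sample the other groups' seeds and compute their pads. After the last replacement the $C_j$ are uniform, and the view does not depend on $w$. ∎

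**Theorem 1 (Equivalence).** *In the model of Section 2, the following are equivalent.*

(a) *For some constants $\epsilon,c>0$, some efficient $\epsilon$-CDP protocol has parameters with $(b+1)(\alpha+1)^2\le\kappa n^{-c}$.*

(b) *A laconic inner product protocol exists.*

(c) *There is $\theta>0$ such that, for every constant $\epsilon>0$, some efficient $\epsilon$-CDP protocol tolerates any number of failures with feedback $O(n^{1-\theta})$ and error $O(1/\epsilon)$. Its view can be simulated, up to computational indistinguishability, from $y$ and $\langle x,y\rangle+\mathsf{Geom}(e^\epsilon)$.*

*Proof.* (a)⇒(b). Cut the length-$n$ inputs into $\lceil n/M\rceil$ pieces of length $M$, padding with zeros. For each piece and each $P\in\mathcal P$, run the basic protocol $\lceil\log^2n\rceil$ times independently and take the most frequent output.

By a Chernoff bound, all residues are correct except with negligible probability. Alice recovers the inner product of each piece by Chinese remaindering and adds the results. Privacy follows from Lemma 3 by a hybrid argument. Since $M\le n$, the number of bits Bob sends is
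$$O\big((n/M)(b+\log n)\log^3n\big)=O(n^{1-c/2}\log^4n).$$

(b)⇒(c). This direction is the usual technique of having a helper remove the masks. Let $P=2^\ell$ with $\ell=\lceil\log 2n\rceil$. For every user $j$, the dealer draws a uniform $\rho^{(j)}\in\mathbb Z_P^n$. It gives the whole vector to $j$, and entry $i$ to user $i$.

The aggregator names a functioning user $j$ as the helper. If there is none, it says so and outputs 0. Write $\rho=\rho^{(j)}$.

1. Each user $i$ sends $m_i=x_i+\rho_i\bmod P$.
2. The helper, as Alice, and the aggregator, as Bob with input $y$, run the laconic protocol on each of the $\ell$ bit slices of $\rho$. The helper thus learns $\langle\rho,y\rangle$.
3. The helper sends $\langle\rho,y\rangle-\gamma\bmod P$, where $\gamma\sim\mathsf{Geom}(e^\epsilon)$.
4. The aggregator subtracts this from $\langle m,y\rangle$ and outputs the cyclically nearest element of $\{0,\dots,n\}$.

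Except with negligible probability, the error is at most $2|\gamma|$, and it is always at most $n$. The feedback consists of one name and $\ell$ executions of Bob's side, so it is $n^{1-\Omega(1)}$.

To simulate the view, first replace the helper's outputs in Step 2 by their correct values. Then replace her inputs in Step 2 by zeros. Both changes are undetectable by Definition 2. Now $m$, including its late entries, is uniform and independent of Step 2. The helper's last message equals $\langle m,y\rangle-(\langle x,y\rangle+\gamma)$. This gives the simulation, and with it $\epsilon$-CDP.

(c)⇒(a). Take $\kappa=n$ and $\epsilon=1$. ∎

## 5 The Feedback Threshold

### 5.1 Statistical Privacy

The Covering Scheme turns out to be optimal among all protocols, with any setup and any number of rounds.

**Theorem 2 (Optimal Error with $b$ Bits of Feedback).** *Let $n\ge2$ and $\delta\le1/n$, and let $D$ be the least nonnegative integer with $H_D\ge H_\kappa-b$. Every $(\epsilon,\delta)$-DP protocol in the model of Section 2 satisfies*
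$$\alpha^2\ge\frac{1+D}{123\,(1+e^\epsilon)} .$$
*Error $O(\sqrt{1+D}/\epsilon)$ is achievable with $\delta=0$, by a protocol that need not be efficient.*

*Proof.* The upper bound is Lemma 1. For the lower bound, draw $x,y$ as in Fact 1. Define
$$\mu_i=\mathbb E[y_i\mid T,y_{<i}],\qquad d_i=y_i-\mu_i,\qquad v_i=\mathbb E[d_i^2\mid T]\le\tfrac14,\qquad W=\sum_i\mathbb E\,v_i .$$

*Accuracy gives estimates of the inputs.* Given $(T,x)$, the law of $(y,f)$ depends only on $T$, and the martingale differences $d_i$ are orthogonal. Also $\mathbb E[y_id_i\mid T]=v_i$. Hence, when $v_i>0$,
$$\mathbb E\big[(f-\langle x,y\rangle)d_i\mid T,x\big]=v_i(\hat x_i-x_i),$$
where
$$\hat x_i:=\frac1{v_i}\Big(\mathbb E[fd_i\mid T]-\sum_{j\ne i}x_j\,\mathbb E[y_jd_i\mid T]\Big).$$
Set $\hat x_i=0$ when $v_i=0$. Let $\tilde x_i$ be the bit nearest to $\hat x_i$. It is a function of $T$ and $x_{-i}$ only. Bessel's inequality gives
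$$\alpha^2\ge\sum_i\mathbb E\big[v_i(\hat x_i-x_i)^2\big]\ge\frac14\sum_i\mathbb E\big[v_i\mathbf 1\{\tilde x_i\ne x_i\}\big].$$

*Privacy makes the estimates err.* For fixed $x_{-i}$ and $a\in\{0,1\}$, the quantity $v_i\mathbf 1\{\tilde x_i=a\}$ is a function of $T$ with values in $[0,1/4]$. Compare its expectations under $x_i=a$ and $x_i=1-a$, and average over $a$ and $x_{-i}$. This gives
$$\mathbb E[v_i\mathbf 1\{\tilde x_i=x_i\}]\le e^\epsilon\,\mathbb E[v_i\mathbf 1\{\tilde x_i\ne x_i\}]+\delta/4 .$$
Summing over $i$, we obtain
$$W\le4(1+e^\epsilon)\alpha^2+\tfrac14.\tag{5}$$

*Short feedback makes $W$ large.* We have $\min(\mu,1-\mu)\le2\mu(1-\mu)\le\frac12$ and $\mathbb E\,v_i=\mathbb E\,\mu_i(1-\mu_i)$. By Fact 1 and concavity,
$$H_\kappa-b\le\sum_i\mathbb E\,h(\mu_i)\le n\,h(2W/n).$$
Let $m=\lceil2W\rceil$. We claim that $D\le11m$. This is immediate if $m=0$ or $n\le11m$. Otherwise $n>4em$, so
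$$n\,h(2W/n)\le m\log(en/m)\le2m\log\big(n/(2m)\big)\le H_{2m},$$
and $D\le2m$. The claim and (5) give
$$1+D\le22W+12\le88(1+e^\epsilon)\alpha^2+17.5 .$$

Finally, let nobody fail, and compare the event $f=0$ on the zero input and on a unit vector. This gives $1-\alpha^2\le e^\epsilon\alpha^2+\delta$. Hence $(1+e^\epsilon)\alpha^2\ge1/2$, and the theorem follows. ∎

If $b\le(1-\eta)H_\kappa$, then $H_D\ge\eta H_\kappa$. Since $H_D\le nh(D/n)$ for $D\le n/2$, inequality (1) gives $D=\Omega_\eta(\kappa)$. The error is then $\Omega_{\epsilon,\eta}(\sqrt\kappa)$, just as with no feedback.

### 5.2 Computational Privacy

**Theorem 3 (Key Agreement below the Threshold).** *For all constants $\epsilon>0$ and $0<\eta<1$, there is $c>0$ with the following property. If an efficient $\epsilon$-CDP protocol in the model of Section 2 has $b\le(1-\eta)H_\kappa$ and $\alpha\le c\sqrt\kappa$, then key agreement without setup exists.*

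We use Holenstein's amplification theorem [11]. Suppose an efficient two-party protocol outputs two unbiased bits that differ with probability at most $c$. Suppose that, conditioned on agreement, every polynomial-size eavesdropper guesses the bit incorrectly with probability at least $\xi'$, for all large $n$. If the constants satisfy $2\xi'>c/(1-c)$, then key agreement exists.

As in [9], the parties will reveal complementary parts of their inputs. Here, however, the feedback may determine each $y_i$ from the remaining bits of $y$. Bob therefore reveals bits only inside a small random set.

*Proof of Theorem 3.* Let $m=\lceil\eta n/6\rceil$, $Q=2\lceil\sqrt\kappa\rceil$ and $\omega=\exp(2\pi\sqrt{-1}/Q)$. Define $\mathrm{sq}(a)=1$ if $a\bmod Q<Q/2$, and $\mathrm{sq}(a)=-1$ otherwise.

**The protocol.** The parties run the simulation on $x,y$ drawn as in Fact 1. They publicly choose a uniform $m$-subset $J\subseteq[n]$, a uniform subset $R\subseteq J$, and a uniform $u\in\mathbb Z_Q$. Alice reveals $x_{[n]\setminus R}$, and Bob reveals $y_R$.

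Write $A(R)=\sum_{i\in R}x_iy_i$. Alice outputs $\mathrm{sq}(A(R)+u)$, and Bob outputs $\mathrm{sq}\big(f-\sum_{i\notin R}x_iy_i+u\big)$. Both bits are unbiased, and they differ with probability at most $2\alpha/Q\le c$.

**Bob's bits are hard to predict.** Choose a constant $0<t\le1/2$ with $t\log(2e/t)<\eta/2$. Let $i$ be uniform in $J$. We claim:

(∗) Every predictor of $y_i$ from $(T,x,J,i,y_{J\setminus\{i\}})$ errs with probability greater than $t\kappa/n$.

To prove this, take an independent uniform permutation $\tau$ of $[n]$, and put
$$E_k=H\big(y_{\tau(k)}\mid y_{\tau(1)},\dots,y_{\tau(k-1)},T,x,\tau\big).$$
The $E_k$ are nonincreasing, by symmetry and because conditioning reduces entropy. By Fact 1, they sum to at least $\eta H_\kappa$.

Each $E_k$ is at most $H(y_1)\le3H_\kappa/n$. This follows from (1) when $\kappa\le n/2$, and from $H_\kappa\ge\kappa$ otherwise. So the first $m-1$ terms sum to at most $\eta H_\kappa/2$, and $nE_m\ge\eta H_\kappa/2$.

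A predictor violating (∗) would give $nE_m\le nh(t\kappa/n)<\eta H_\kappa/2$, by Fano's inequality and (1). This proves (∗).

**An eavesdropper estimates a phase.** Suppose a polynomial-size circuit $\mathcal E$, with outputs $\pm1$, guesses Alice's bit with error at most $\xi$ for infinitely many $n$. We contradict (∗) for a small constant $\xi=\xi(\epsilon,\eta)$.

The coefficient $\hat s=\mathbb E_u[\mathrm{sq}(u)\omega^{-u}]$ has modulus $2/(Q\sin(\pi/Q))\ge2/\pi$. Define
$$\Gamma(R)=\frac1{\hat s}\,\mathbb E_u\big[\mathcal E(T,J,R,x_{[n]\setminus R},y_R,u)\,\omega^{-u}\big],\qquad\Phi(R)=\Gamma(R)\,\omega^{-A(R)}-1 .$$
If $\mathcal E$ were correct for every $u$, then $\Gamma(R)$ would equal $\omega^{A(R)}$. Thus $|\Phi(R)|\le\pi\Pr_u[\mathcal E\text{ errs}]$, and $\mathbb E|\Phi|^2\le10\xi$.

For $i\in J$, let $R'$ be a uniform subset of $J\setminus\{i\}$. Write $\Gamma_a(R')$ for $\Gamma(R')$ evaluated with the revealed bit $x_i$ replaced by $a\in\{0,1\}$, keeping $T$ unchanged. Define
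$$q=\mathbb E_{R'}\big[\Gamma(R'\cup\{i\})\,\omega^{-A(R')}\big],\qquad p_a=\mathbb E_{R'}\big[\Gamma_a(R')\,\omega^{-A(R')}\big],\qquad\Delta_a=q\,\omega^{-ay_i}-p_a .$$
Given $T$, none of these quantities uses $x_i$. Moreover, $p_0$ and $p_1$ use $y$ only on $J\setminus\{i\}$.

At the true value of $x_i$,
$$\Delta_{x_i}=\mathbb E_R[\Phi\mid i\in R]-\mathbb E_R[\Phi\mid i\notin R].$$
Up to sign, this is twice the Fourier coefficient of $\Phi$ at $\{i\}$. By Parseval's identity, $\mathbb E|\Delta_{x_i}|^2\le40\xi/m$.

Apply Fact 2 to $\Delta_a$ with $J,i,x_{-i},y,a$ fixed, and then average. This gives $\mathbb E|\Delta_{1-x_i}|^2\le40e^\epsilon\xi/m+\mathrm{negl}(n)$. By Markov's inequality and $Q^2\le16\kappa$, the event
$$|\Delta_0|,\ |\Delta_1|\le\frac1{4Q}\tag{6}$$
fails with probability $O(e^\epsilon\xi\kappa/m)+\mathrm{negl}(n)$.

**The predictor.** Guess $y_i=0$ if $|p_{x_i}|\ge3/4$ and $|p_0-p_1|\le1/Q$. Otherwise guess $y_i=1$. This uses only the data allowed in (∗). Assume (6), and note that
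$$p_0-p_1=q(1-\omega^{-y_i})-\Delta_0+\Delta_1 .$$

Suppose $y_i=1$. If $|p_{x_i}|<3/4$, the guess is correct. Otherwise $|q|\ge1/2$, so $|p_0-p_1|\ge2/Q-1/(2Q)>1/Q$, and the guess is again correct.

Suppose $y_i=0$. Then $|p_0-p_1|\le1/(2Q)$, so the guess is wrong only if $|p_{x_i}|<3/4$. Since $p_{x_i}-1=\mathbb E_R[\Phi\mid i\notin R]$, this forces $\mathbb E_R|\Phi|^2>1/32$. That event has probability at most $320\xi$ and is determined by $(T,x,y,J)$. Given these variables, $y_i=0$ has probability at most $\kappa/m$. This case therefore contributes at most $320\xi\kappa/m$.

The total prediction error is $O\big(e^\epsilon\xi\kappa/(\eta n)\big)+\mathrm{negl}(n)$. For a small enough constant $\xi$ and large $n$, this is below $t\kappa/n$, contradicting (∗).

Thus every polynomial-size eavesdropper errs with probability more than $\xi$ for all large $n$. Take $c=\xi/4$. Conditioned on agreement, the eavesdropper errs with probability at least $3\xi/4$, and Holenstein's theorem applies. ∎

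Impagliazzo and Rudich [12] ruled out black-box constructions of key agreement from one-way functions. In this sense, the protocols in Theorem 3 need public-key cryptography despite their trusted dealer.

## 6 Discussions

**Why late messages matter.** Suppose that only the messages of functioning users had to be private. The aggregator could then announce their number, and the users could run a separate all-or-nothing aggregation for every set of that size. Exactly one instance would be decryptable. The upload would be exponential, but the feedback would be logarithmic and the error constant. So Theorem 2 is false without the requirement on late messages.

**Scope of the constructions.** The necessity results continue to hold if one also demands security against compromised users, a malicious aggregator, or failures in the middle of a period. Our matching constructions are proved only in the model of Section 2. In particular, the helper in Theorem 1 must remain available and uncompromised.

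**The intermediate range.** When $b\le(1-\eta)H_\kappa$ and $\alpha\le c\sqrt\kappa$ but (4) fails, we prove only key agreement. We do not know whether laconic inner product is necessary there. We have also not optimized the dependence on $\epsilon$.

## 7 Conclusion

We studied fault-tolerant aggregation with arbitrary trusted setup, when late messages must remain private. To get error well below $\sqrt\kappa$, the aggregator must send almost as many bits as it takes to list the failed users, or else the protocol must imply key agreement. Protocols whose product $(b+1)(\alpha+1)^2$ is smaller than $\kappa$ by a polynomial factor in $n$ exist exactly when laconic inner product does.
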